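# How Weak and How Coarse Can the Weights of a Restricted Boltzmann Machine Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a Restricted Boltzmann Machine (RBM) need strong or finely tuned connections, or can additional hidden units replace them? We show that every RBM on $n$ visible units with polynomial size and weights is simulated, to inverse-polynomial relative error in every probability, by a polynomial-size RBM whose weights have magnitude at most $1/\log n$ and come from a fixed list of $O(\sqrt{n/\log n})$ numbers. Both bounds are optimal up to constant factors. For every weight bound $C\le1$ we determine the cost of simulation up to a factor polynomial in $n$ and $1/C$. It is $e^{(\pi^2+o(1))/C}$ when $\log n\ll 1/C\ll n$, and the most expensive case is always PARITY. Restricting the weights to $q$ values costs $e^{\Theta(n/q^2)}$, up to polynomial factors. The same method shows that depth-two threshold circuits with polynomial weights reach their full power exactly when the bottom weights reach order $\sqrt{n/\log n}$.

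## 1 Introduction

An RBM with visible units $\mathbf x\in\{0,1\}^n$ and hidden units $\mathbf h\in\{0,1\}^m$ defines the distribution

$$p(\mathbf x)\propto\sum_{\mathbf h}\exp(\mathbf x^\top W\mathbf h+\mathbf c^\top\mathbf x+\mathbf b^\top\mathbf h).$$

We call the entries of $W$ weights and the entries of $\mathbf b$ and $\mathbf c$ biases.

Martens, Chattopadhyay, Pitassi and Zemel (2013) showed that $n^2+1$ hidden units can approximate any distribution that depends only on $\sum_i x_i$, such as PARITY. They also showed that inner product mod 2 requires exponential size or exponential weights. Their construction first uses piecewise linear "hardplus" neurons, and then makes the weights so large that real hidden units behave like those neurons.

This leaves a question about the other end of the scale. If no visible unit may have much influence on any hidden unit, the passage to hardplus neurons is unavailable. Is representational power lost with it? And is any lost when the weights may take only a few values?

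In circuit complexity, polynomial weights are routinely removed by duplicating wires or gates (see Kilic et al., 2022). An RBM has one connection per visible–hidden pair, and its visible units cannot be duplicated. Duplicating a hidden unit scales its output but does not make its response any sharper.

Later simulation results also allow polynomial weights. Gu et al. (2019) reduced $n^2+1$ to $2n+1$ and showed that RBMs and depth-two threshold circuits, both with polynomial size and weights, represent the same Boolean functions with a margin. Reinhart and De les Coves (2026) characterized efficient RBM simulation by sums of ridge functions. Li et al. (2026) gave simulations between sigmoid and threshold networks that preserve the bound on the integer input weights. For depth-two threshold circuits with polynomial top weights, Goldmann et al. (1992) reduced arbitrary bottom weights to polynomial ones.

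The closest work on small weights is that of Goel et al. (2020), who approximate smooth neurons of small $\ell_1$ norm by low-degree polynomials. Approximations of that kind give a lower bound $e^{\Omega(1/C)}$ for PARITY when $\log n\ll1/C\ll n$. They do not say what small weights can achieve. Bresler et al. (2019) build interactions of bounded order from many hidden units, whereas PARITY has order $n$.

We give one simulation that reduces magnitude and precision together. Up to polynomial factors, moving all weights onto a grid of $2k+1$ points in $[-C,C]$ costs at most $\Lambda_n(C)\,e^{n/k^2}$, where

$$\Lambda_n(C)=\min_{0<\theta\le\pi}\frac{e^{\pi\theta/C}}{\sin^n(\theta/2)}.\tag{1}$$

We then prove that PARITY needs $\Lambda_n(C)/O(\log n)$ hidden units, and that a modular checksum forces an exponent of order $n/k^2$. Thus PARITY, the surprising easy example of Martens et al., is the hardest of all the easy examples once the weights are small.

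Section 2 expands log-probabilities into cosines. Section 3 gives the simulation and Section 4 the lower bounds. The proofs are in the Appendix.

## 2 RBM networks and waves

### 2.1 RBM networks

Throughout, $n\ge2$ and logarithms are natural unless a base is shown. Expectations over $\mathbf x$ are uniform, and approximation means uniform approximation on $\{0,1\}^n$. Write $\operatorname{soft}(y)=\log(1+e^y)$ and $\operatorname{hard}(y)=\max(0,y)$.

**Definition 1.** A *signed network* of size $m$ is a function

$$g(\mathbf x)=B+\mathbf c^\top\mathbf x+\sum_{j=1}^m a_j\sigma_j(\mathbf w_j^\top\mathbf x+b_j),\qquad\sigma_j\in\{\operatorname{soft},\operatorname{hard}\}.$$

Its *weights* are the entries of the $\mathbf w_j$, and its *total weight* is $\sum_j|a_j|\|\mathbf w_j\|_1$. It is an *RBM network* if $\sigma_j=\operatorname{soft}$ and $a_j=1$ for all $j$.

Summing out $\mathbf h$ shows that RBM networks are exactly the unnormalized log-probabilities of RBMs. If two of them differ by at most $\epsilon$, their distributions agree pointwise within a factor $e^{\pm2\epsilon}$. We say that $g$ *represents* a $\pm1$-valued function $F$ with *margin* $\delta$ if $Fg\ge\delta$ everywhere.

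Our restrictions apply to weights only. The lower bounds allow arbitrary biases, while the constructions have $\mathbf c=0$ and polynomially bounded hidden biases.

### 2.2 Waves

**Definition 2.** A *wave* with frequency $\boldsymbol\varphi\in\mathbb R^n$ is a function $\cos(\boldsymbol\varphi^\top\mathbf x+\alpha)$ on $\{0,1\}^n$. A function has *mass at most $S$* if it is a constant plus a nonnegative combination of waves whose coefficients sum to at most $S$.

Negative coefficients are unnecessary, since signs can be absorbed into $\alpha$.

**Lemma 3.** *(i) A signed network of total weight $U$ has mass at most $U+\|\mathbf c\|_1$.*

*(ii) If $\mathbf a\in\mathbb Z^n$ and $|H|\le M$, then $H(\mathbf a^\top\mathbf x)$ has mass at most $(\|\mathbf a\|_1+1)M$.*

### 2.3 Moving the frequencies

On Boolean inputs each $\varphi_i$ matters only modulo $2\pi$. However large the original weights were, we may therefore take $|\varphi_i|\le\pi$. The next lemma gives the price of shrinking this interval further and replacing it by a grid.

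**Lemma 4.** *Let $f$ have mass at most $S$, where $S\ge1$. Let $0<\epsilon\le1$ and $0<\theta\le\pi$, and let $k\ge1$ be an integer. Put*

$$V_1=\sin^{-n}(\theta/2),\qquad V_2=e^{n/(2k^2)},\qquad V=\max(V_1,V_2).$$

*Then $f$ is within $\epsilon/2$ of a constant plus a nonnegative combination of*

$$O\big(nS^2\epsilon^{-2}\min(V^2,2^n)\big)$$

*waves. Their frequencies lie in $\frac\theta k\{-k,\dots,k\}^n$ and their coefficients sum to at most $SV$.*

Expanding into cosines and sampling terms is a standard technique (Bruck and Smolensky, 1992; Barron, 1993). The additional step is an exact interpolation in each coordinate, whose cost $V_1$ will match the lower bound.

## 3 Weights of size $1/\log n$ can simulate all polynomial weights

The minimum in (1) is attained at $\theta=2\arctan(nC/2\pi)$. The function $\Lambda_n$ is decreasing in $C$, and

$$\frac{\pi^2}{C}\Big(1-\frac2{nC}\Big)\le\log\Lambda_n(C)\le\frac{\pi^2}{C}.\tag{2}$$

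For the upper bound take $\theta=\pi$. For the lower bound write $\theta=\pi-t$, use $\cos(t/2)\le e^{-t^2/8}$, and minimize the resulting quadratic in $t$.

**Theorem 5.** *Let $f$ have mass at most $S$, where $S\ge1$. Let $0<C\le1$ and $0<\epsilon\le1$, and let $k\ge1$ be an integer. Then $f$ is computed within $\epsilon$ by an RBM network with all weights in $\frac Ck\{-k,\dots,k\}$ and with size at most*

$$\operatorname{poly}(n,S,1/\epsilon,1/C)\cdot\Lambda_n(C)\cdot e^{n/k^2}.$$

*The network has $\mathbf c=0$ and hidden biases of magnitude $O(n+1/C+\log(S/\epsilon))$. The polynomial and the implied constant are absolute.*

Take $C=1/\log n$ and $k=\lceil\sqrt{n/\log n}\rceil$. The last two factors are then at most $n^{\pi^2}$ and $n$, so Lemma 3 gives the following.

**Corollary 6.** *For each $n\ge3$ there is a fixed set of $O(\sqrt{n/\log n})$ numbers in $[-1/\log n,1/\log n]$ with this property. Every RBM with $m$ hidden units and parameters of magnitude at most $M$ is reproduced, within a factor $e^{\pm\epsilon}$ in every probability, by an RBM with $\operatorname{poly}(n,m,M,1/\epsilon)$ hidden units and all weights in that set.*

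The main task in proving Theorem 5 is to compute a wave by adding softplus neurons, each of which is convex and has output weight one. Consider a row of neurons with the same input $u$ and biases spaced $2\pi/\xi$ apart. Their sum is a parabola in $u$ plus a ripple of frequency $\xi$ and amplitude about $e^{-\pi\xi}$. For example, if $u=C\sum_i x_i$ and the spacing is $2C$, the ripple is a multiple of PARITY, up to a constant, with amplitude about $e^{-\pi^2/C}$.

We remove the higher harmonics by interleaving several rows. We remove the parabola by adding ripple-free rows whose weights have their signs flipped according to a Hadamard matrix. The resulting parabolas sum to a linear function on the cube. (Cancellation of a quadratic term also appears, with large weights, in Reinhart and De les Coves, 2026.) This yields our building block.

**Lemma 7.** *Let $1/2\le\xi\le n$, $\mathbf w\in[-1,1]^n$, $0\le A\le e^{-\pi\xi}$, $\alpha\in\mathbb R$ and $0<\eta\le1/2$. For some $D=O(\log(n/\eta))$, an RBM network of size $O(n^2D(n+D))$ computes*

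$$A\cos(\xi\,\mathbf w^\top\mathbf x+\alpha)+(\text{an affine function of }\mathbf x)$$

*within $\eta$. Every weight on input $i$ is $\pm w_i$, the hidden biases have magnitude at most $n+D$, and $\mathbf c=0$.*

This explains the form of (1). With weights bounded by $C$, a wave with frequencies up to $\theta$ takes $e^{\pi\theta/C}$ blocks per unit of amplitude. Moving all frequencies into $[-\theta,\theta]$ multiplies the total amplitude by $\sin^{-n}(\theta/2)$.

The reduction in precision does not depend on the softplus function. In the next statement each input has a single integer weight at each bottom gate, so parallel wires count toward that weight.

**Corollary 8.** *Every depth-two threshold circuit with polynomial size and polynomial integer weights is equivalent to another such circuit whose bottom weights have magnitude at most $\lceil\sqrt{n/\log n}\rceil$. This is false for every bound that is $o(\sqrt{n/\log n})$.*

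A scale of $\sqrt n$ also occurs when a single threshold gate is approximated on most inputs (Servedio, 2007). Corollary 8 concerns exact computation on all inputs.

## 4 Lower bounds for weak and for coarse weights

### 4.1 Weak weights and PARITY

Let $\chi(\mathbf x)=(-1)^{\sum_i x_i}$.

**Theorem 9.** *Let $0<C\le1$ and $m_0=\Lambda_n(C)/(20+3\log n)$. Every RBM network $g$ of size $m$ with weights of magnitude at most $C$ satisfies $|\mathbb E[\chi g]|\le m/m_0$. Consequently:*

*(i) If $g$ represents $\chi$ with margin $\delta$, then $m\ge\delta m_0$.*

*(ii) If $p_{\rm even}$ is uniform on the strings of even parity and $p\propto e^g$, then $\mathrm{KL}(p_{\rm even}\|p)\ge\log2-m/m_0$.*

The uniform distribution has divergence $\log 2$. So with $m\ll m_0$, an RBM does essentially no better than one with no hidden units.

Since $\chi$ is a wave, Theorem 5 with $f=2\chi$, $\epsilon=1$ and $k=n$ represents it with margin 1 at size $\operatorname{poly}(n,1/C)\Lambda_n(C)$. Hence **the optimal size is $\Lambda_n(C)$, up to a factor $\operatorname{poly}(n,1/C)$, for every $C\le1$.** By (2), this is $e^{(\pi^2+o(1))/C}$ when $\log n\ll1/C\ll n$. By (2) and monotonicity, it is superpolynomial whenever $C=o(1/\log n)$. The magnitude in Corollary 6 is therefore optimal.

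### 4.2 Coarse weights and a checksum

Let $L(\mathbf x)=\sum_i i\,x_i$. For even $N$, let $F_N(\mathbf x)=1$ if $L(\mathbf x)\bmod N$ lies in $\{0,\dots,N/2-1\}$, and $F_N(\mathbf x)=-1$ otherwise. By Lemma 3 and Theorem 5, an RBM network of polynomial size with weights bounded by 1 represents $F_N$ with margin 1.

**Theorem 10.** *Let $N$ be even, with $2q\le N\le n/2$. Suppose a signed network represents $F_N$ with margin $\delta$, and each neuron has at most $q$ distinct weights. Then its total weight is at least*

$$\frac{8\delta}{N}\exp\Big(\frac{n}{104\,q^2}\Big).$$

Each neuron may choose its own $q$ real values. Taking $N$ close to $n/2$ gives a single function that needs superpolynomial size or weights whenever $q=o(\sqrt{n/\log n})$. Together with Corollary 6, this determines the number of bits per weight needed for polynomial simulation:

$$\tfrac12\log_2n-\tfrac12\log_2\log n\pm O(1).$$

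Theorems 9 and 10 are correlation bounds in the manner of Hajnal et al. (1993).

### 4.3 A lower bound with no qualification on magnitudes

Theorem 10 leaves room for coarse weights that are exponentially large. For equally spaced levels we can exclude this too, with a weaker exponent.

**Theorem 11.** *Let $q=2k+1\ge3$, let $N$ be the power of two with $2q\le N<4q$, and let $r=\lceil520q^2\log q\rceil$. Assume $n\ge2r$. Suppose*

$$g(\mathbf x)=B+\mathbf c^\top\mathbf x+\sum_{j=1}^mH_j(\mathbf w_j^\top\mathbf x),\qquad\mathbf w_j\in\{-k,\dots,k\}^n,$$

*where the $H_j$ are arbitrary real functions. If $F_Ng>0$ everywhere, then*

$$m\ge\exp\Big(\frac{\lfloor n/r\rfloor}{4q\sqrt r}\Big)=\exp\Big(\Omega\Big(\frac{n}{q^4\log^{3/2}q}\Big)\Big).$$

For example, an RBM with ternary weights needs $2^{\Omega(n)}$ hidden units to represent $F_8$ with any positive margin, even if each unit has its own unbounded scale factor. Lower bounds that allow unrestricted output weights were known for inner product (Forster et al., 2001), but that function is hard for all polynomial integer weights. The function $F_8$ is a function of one linear form with coefficients in $\{0,\dots,7\}$.

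## 5 Conclusions and Future Work

RBMs of polynomial size and weights keep their representational power down to weights of magnitude $\Theta(1/\log n)$ taking $\Theta(\sqrt{n/\log n})$ values, and they lose it below either threshold. These are statements about representation. The polynomial overheads are large, and we make no claim about training.

Several questions remain. We do not know the best constant in the exponent $n/q^2$, or whether the $q^4$ in Theorem 11 can be improved to $q^2$. Our sharp bound for PARITY concerns margins and KL divergence, and the cost in total variation could be lower. It would also be interesting to find the cost when the hidden biases must be as small as the weights.

## References

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Information Theory*, 39, 1993.

G. Bresler, F. Koehler, and A. Moitra. Learning restricted Boltzmann machines via influence maximization. In *STOC*, 2019.

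J. Bruck and R. Smolensky. Polynomial threshold functions, AC⁰ functions, and spectral norms. *SIAM J. Computing*, 21, 1992.

J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *FSTTCS*, 2001.

S. Goel, A. Klivans, and F. Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815, 2020.

M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

L. Gu, J. Huang, and L. Yang. On the representational power of restricted Boltzmann machines for symmetric functions and Boolean functions. *IEEE Trans. Neural Networks and Learning Systems*, 30, 2019.

A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Computer and System Sciences*, 46, 1993.

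W. B. Jones, O. Njåstad, and W. J. Thron. Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bull. London Math. Soc.*, 21, 1989.

K. M. Kilic, J. Sima, and J. Bruck. On algebraic constructions of neural networks with small weights. arXiv:2205.08032, 2022.

J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. In *NIPS*, 2013.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

T. Reinhart and G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731, 2026.

R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

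## A Standard identities

The function $\rho=\operatorname{soft}''$ is the standard logistic density. It is even, and its characteristic function is

$$\int_{\mathbb R}\rho(u)e^{\mathrm i\xi u}\,du=\frac{\pi\xi}{\sinh\pi\xi}.\tag{3}$$

We use two representations of softplus:

$$\operatorname{soft}(y)=\int_{\mathbb R}\operatorname{hard}(y-t)\rho(t)\,dt,\tag{4}$$

$$\operatorname{soft}(y)=\log2+\frac y2+\int_0^\infty\frac{1-\cos\xi y}{\xi\sinh\pi\xi}\,d\xi.\tag{5}$$

The two sides of (4) have the same derivative and vanish at $-\infty$. The two sides of (5) have the same value and derivative at 0, and the same second derivative by Fourier inversion of (3).

We also use the Fourier series of the triangle wave:

$$|y|=\frac R2-\frac{4R}{\pi^2}\sum_{r\ge1\text{ odd}}\frac{\cos(r\pi y/R)}{r^2}\qquad(|y|\le R).\tag{6}$$

The absolute values of its cosine coefficients sum to $R/2$.

## B Proofs for Section 2

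**Proof of Lemma 3.** The waves form a compact subset of $\mathbb R^{2^n}$, so their convex hull is compact. The functions of mass at most $S$ therefore form a closed convex set.

(i) Let $y=\mathbf w^\top\mathbf x+b$ and $R=\|\mathbf w\|_1>0$. The extreme values of $y$ on the cube satisfy $y_{\max}-y_{\min}=R$. Since $y=y_{\min}+|y-y_{\min}|$, identity (6) shows that $y$ has mass at most $R/2$.

If $y$ changes sign on the cube, then $|y|\le R$ and (6) applies to $|y|$. Otherwise $|y|=\pm y$. In both cases $\operatorname{hard}(y)=(y+|y|)/2$ has mass at most $R/2$. This holds for every $b$, so (4) gives the same bound for $\operatorname{soft}(y)$. Now sum over the neurons and the linear term.

(ii) The values of $\mathbf a^\top\mathbf x$ lie among $P=\|\mathbf a\|_1+1$ consecutive integers. Expand $H$ on these integers in a discrete Fourier series of period $P$. Each of the $P$ coefficients has modulus at most $M$. Take real parts. $\square$

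**Proof of Lemma 4.** *Sampling.* Consider a nonnegative combination of waves with coefficient sum $A$. Draw $T$ of its waves independently, with probabilities proportional to their coefficients, and give each the coefficient $A/T$. By Hoeffding's inequality, the error exceeds $\epsilon/4$ somewhere on the cube with probability at most $2^{n+1}\exp(-T\epsilon^2/(32A^2))$. So $T=O(1+nA^2/\epsilon^2)$ waves suffice, with the same coefficient sum.

*Interpolation.* The points $j\theta/k$ with $|j|\le k$ divide the circle into arcs of length $\theta/k$ and, if $\theta<\pi$, one further arc of length $2\pi-2\theta$. Suppose $\varphi$ lies on an arc of length $d$ and midpoint $\gamma$. Write $\varphi\equiv\gamma+t$ with $|t|\le d/2$. The two equations

$$e^{\mathrm i\varphi x}=\lambda_+e^{\mathrm i(\gamma+d/2)x}+\lambda_-e^{\mathrm i(\gamma-d/2)x},\qquad x\in\{0,1\},\tag{7}$$

have a unique solution, with $|\lambda_\pm|=\sin(d/4\pm t/2)/\sin(d/2)$. Hence

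$$|\lambda_+|+|\lambda_-|=\frac{\cos(t/2)}{\cos(d/4)}\le\frac1{\cos(d/4)}.$$

For $d=2\pi-2\theta$ this bound is $V_1^{1/n}$. For $d=\theta/k$ it is at most

$$\big(1+\tan^2(\pi/4k)\big)^{1/2}\le(1+k^{-2})^{1/2}\le V_2^{1/n},$$

because $\tan(\pi/4k)\le1/k$ by convexity.

Multiply (7) over the $n$ coordinates, multiply by $e^{\mathrm i\alpha}$, and take real parts. This writes any wave as a nonnegative combination of at most $2^n$ waves with frequencies on the grid, with coefficient sum at most $V$.

*Conclusion.* Sample $f$ down to $O(nS^2/\epsilon^2)$ waves and interpolate each one. If $V^2<2^n$, sample the result again. The total error is at most $\epsilon/2$. $\square$

## C Proofs for Section 3

### C.1 Proof of Lemma 7

Because all output weights equal one, we need a quadrature rule with equal weights. We place its nodes on the circle using self-inversive polynomials, a classical device from Szegő quadrature (see Jones et al., 1989).

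**Lemma 12.** *Let $a\in\mathbb C$ with $|a|\le1/2$, let $D\ge1$ be an integer, and put $K=2D+1$. There are $z_1,\dots,z_K$ on the unit circle whose power sums $p_r=\sum_s z_s^r$ satisfy $p_1=a$ and $p_2=\dots=p_D=0$.*

*Proof.* Let

$$P(z)=\sum_{r=0}^D\frac{(-az)^r}{r!},\qquad P^*(z)=z^D\,\overline{P(1/\bar z)},\qquad Q(z)=P(z)+z^{D+1}P^*(z).$$

On the closed unit disc $|P-1|\le e^{1/2}-1<1$, so $P$ has no zeros there. On the circle $|P^*|=|P|$, so the maximum principle gives $|P^*|\le|P|$ in the disc. Hence $Q$ has no zeros in the open disc.

Also $Q$ has degree $K$, $Q(0)=1$, and $Q(z)=z^K\overline{Q(1/\bar z)}$. All its zeros therefore lie on the circle, and $Q(z)=\prod_s(1-z_sz)$ with $|z_s|=1$. Near 0,

$$-\sum_{r\ge1}\frac{p_r}{r}z^r=\log Q(z)=-az+O(z^{D+1}).$$

Compare coefficients. $\square$

**Proof of Lemma 7.** Put $h=2\pi/\xi$. For $|a|\le1/2$, take the points from Lemma 12 and write $z_s=e^{-\mathrm i\xi t_s}$. Let $\mathcal T$ be the multiset $\{t_s+lh:1\le s\le K,\ l\in\mathbb Z\}$, and define

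$$\Phi_a(u)=\sum_{t\in\mathcal T,\ t\ge0}\operatorname{soft}(u-t)+\sum_{t\in\mathcal T,\ t<0}\operatorname{soft}(t-u).$$

This series and its first two derivatives converge locally uniformly. By Poisson summation and (3),

$$\Phi_a''(u)=\sum_{t\in\mathcal T}\rho(u-t)=\frac Kh+\frac2h\sum_{r\ge1}\frac{\pi r\xi}{\sinh\pi r\xi}\operatorname{Re}(p_re^{\mathrm ir\xi u}).$$

Integrating twice gives

$$\Phi_a(u)=\frac{K}{2h}u^2+\ell_a(u)-\sum_{r\ge1}\frac{\operatorname{Re}(p_re^{\mathrm ir\xi u})}{r\sinh\pi r\xi},\tag{8}$$

where $\ell_a$ is affine. (For a single row of biases, this is a logarithmic form of Jacobi's theta transformation.)

The terms with $2\le r\le D$ vanish. For $r>D$ we have $|p_r|/r\le2$, and $\xi\ge1/2$, so these terms sum to $O(e^{-D})$.

Let $\widetilde\Phi_a$ retain only the neurons with $|t|\le n+D$. Since $h\ge2\pi/n$, there are $O(nD(n+D))$ of them. For $|u|\le n$, the inequality $\operatorname{soft}(y)\le e^y$ bounds the sum of the omitted neurons by $2Ke^{-D}/(1-e^{-h})=O(nDe^{-D})$. Thus

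$$\widetilde\Phi_a(u)=\frac K{2h}u^2+\ell_a(u)-\frac{\operatorname{Re}(ae^{\mathrm i\xi u})}{\sinh\pi\xi}+O(nDe^{-D})\qquad(|u|\le n).\tag{9}$$

Choose $a=-Ae^{\mathrm i\alpha}\sinh\pi\xi$. Then $|a|\le1/2$, and the oscillating term in (9) is $A\cos(\xi u+\alpha)$.

It remains to remove the quadratic term. Let $(s_{ji})$ be a Sylvester Hadamard matrix of order $n'$, where $n\le n'<2n$, whose first row is all ones. Put $u_j=\sum_{i\le n}s_{ji}w_ix_i$. Then $u_1=\mathbf w^\top\mathbf x$ and $|u_j|\le n$. Orthogonality of the columns gives

$$\sum_{j=1}^{n'}u_j^2=n'\sum_iw_i^2x_i^2=n'\sum_iw_i^2x_i,$$

which is linear in $\mathbf x$. The coefficient $K/(2h)$ in (9) does not depend on $a$. Therefore the RBM network

$$\widetilde\Phi_a(u_1)+\sum_{j=2}^{n'}\widetilde\Phi_0(u_j)$$

computes the required wave plus an affine function, with error $O(n^2De^{-D})$. A choice $D=O(\log(n/\eta))$ makes this at most $\eta$. The claims about size, weights and biases follow from the construction. $\square$

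### C.2 Proof of Theorem 5

*Choice of parameters.* Write $\Lambda=\Lambda_n(C)$. Let $\beta=\arctan(nC/2\pi)$, $\theta=2\beta$ and $\xi=\theta/C$. Concavity of $\arctan$, with $C\le1$ and $n\ge2$, gives

$$1/2<2\arctan(1/\pi)\le\xi\le n/\pi.$$

In the notation of Lemma 4, $\Lambda=V_1e^{\pi\xi}$ and $\pi\xi=n\beta\cot\beta$.

We claim that $\min(V_1^2,2^n)\le\Lambda$. If $\beta\le\pi/6$, then $\Lambda\ge V_1\ge2^n$. Otherwise, convexity of $\cot$ on $(0,\pi/2]$ gives

$$\log V_1=n\int_\beta^{\pi/2}\cot t\,dt\le\frac n2\Big(\frac\pi2-\beta\Big)\cot\beta\le n\beta\cot\beta=\pi\xi,$$

so $V_1^2\le\Lambda$. This proves the claim. It follows that both $\min(V^2,2^n)$ and $Ve^{\pi\xi}$ are at most $\Lambda e^{n/k^2}$.

*Computing the waves.* Apply Lemma 4. Each resulting wave has the form $\cos(\xi\mathbf w^\top\mathbf x+\alpha)$ with $\mathbf w\in\frac Ck\{-k,\dots,k\}^n$. Split each coefficient into as few pieces as possible of size at most $e^{-\pi\xi}$. The number $J$ of pieces, which we may assume is positive, satisfies

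$$J\le O\big(nS^2\epsilon^{-2}\min(V^2,2^n)\big)+SVe^{\pi\xi}=O(nS^2\epsilon^{-2})\,\Lambda e^{n/k^2}.$$

Apply Lemma 7 to each piece with $\eta=\epsilon/(4J)$. By (2), $D=O(n+1/C+\log(S/\epsilon))$. The sum of the blocks is an RBM network $g_1$ of size $m_1=O(Jn^2D(n+D))$. Its weights lie on the grid, and $|g_1-f-\ell|\le3\epsilon/4$ for some affine function $\ell$.

*Removing the affine part.* Let $d_i$ be the coefficient of $x_i$ in $\ell$. Flipping one bit changes $g_1$ by at most $m_1C$ and $f$ by at most $2S$. Hence $|d_i|\le m_1C+2S+2$.

Ignore the coefficients with $|d_i|<\epsilon/(4n)$, at a total cost of at most $\epsilon/4$. To cancel the others, note that on Boolean inputs

$$\operatorname{soft}(b\pm Cx_i)=\operatorname{soft}(b)+\big(\operatorname{soft}(b\pm C)-\operatorname{soft}(b)\big)x_i.$$

As $b$ and the sign vary, this slope takes every nonzero value in $(-C,C)$. So $\lceil2|d_i|/C\rceil$ identical neurons cancel $d_ix_i$ exactly. Their slopes have magnitude between $C\epsilon/(4n)$ and $C/2$, so the mean value theorem gives $|b|\le1+\log(4n/\epsilon)$.

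This adds $O(nm_1+nS/C)$ neurons, all with weights in $\{0,\pm C\}$. The remaining constant is absorbed into $B$. The total error is at most $\epsilon$, and the size is as claimed. $\square$

### C.3 Proof of Corollary 8

Shift the integer input of the top gate by $1/2$, so that it represents the circuit's output with margin $1/2$. By Lemma 3(ii), this function has polynomial mass.

Apply Lemma 4 with $\theta=\pi$, $\epsilon=1/4$ and $k=\lceil\sqrt{n/\log n}\rceil$, so that $V\le\sqrt n$. We obtain an approximation within $1/8$ by polynomially many terms $H(\mathbf w^\top\mathbf x)$, with $\mathbf w\in\{-k,\dots,k\}^n$ and $H$ polynomially bounded. For integers $|u|\le R$,

$$H(u)=H(-R)+\sum_{t=-R+1}^{R}\big(H(t)-H(t-1)\big)\mathbf 1[u\ge t].\tag{10}$$

Use this with $R=nk$ to replace every term by threshold gates. Round the coefficients to a common polynomial denominator, with total error at most $1/8$, and clear the denominator. The sign is unchanged on every input.

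For the second assertion, let $N$ be the largest even integer at most $n/2$. Applying (10) to $u=L(\mathbf x)$ shows that $F_N$ has a depth-two circuit with polynomial size and weights. Suppose it has one with bottom weights bounded by $k=o(\sqrt{n/\log n})$. On integers,

$$\mathbf 1[u\ge t]=\operatorname{hard}(u-t+1)-\operatorname{hard}(u-t).$$

The circuit thus gives a signed network with polynomial total weight, margin $1/2$, and at most $2k+1$ distinct weights per neuron. This contradicts Theorem 10, which is proved independently below. $\square$

## D Proofs for Section 4

### D.1 Proof of Theorem 9

Write $\Lambda=\Lambda_n(C)$ and $s(\xi)=\sin(\min(C\xi,\pi)/2)$. The function $s$ is nondecreasing and concave on $[0,\infty)$, with $s(0)=0$. Definition (1) gives

$$s(\xi)^n\le e^{\pi\xi}/\Lambda\qquad(\xi>0),\tag{11}$$

where for $\xi\ge\pi/C$ we use $\Lambda\le e^{\pi^2/C}$.

Consider a neuron with $|w_i|\le C$ and any bias $b$. Independence of the bits gives

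$$\big|\mathbb E[\chi(\mathbf x)e^{\mathrm i\xi(\mathbf w^\top\mathbf x+b)}]\big|=\prod_i|\sin(\xi w_i/2)|\le s(\xi)^n.$$

Since $n\ge2$, $\chi$ is orthogonal to all affine functions. So (5) implies

$$\big|\mathbb E[\chi\operatorname{soft}(\mathbf w^\top\mathbf x+b)]\big|\le\int_0^\infty\frac{s(\xi)^n}{\xi\sinh\pi\xi}\,d\xi.$$

We split the integral into three ranges.

- For $\xi\le1$, we have $s(\xi)\le C\xi/2$ and $s(1)\ge C/\pi$, so $s(\xi)^n\le(\pi\xi/2)^2s(1)^n$. Using $\sinh\pi\xi\ge\pi\xi$ and (11), this range contributes at most $\pi e^\pi/(4\Lambda)<19/\Lambda$.
- For $1\le\xi\le n$, we have $\sinh\pi\xi\ge e^{\pi\xi}/3$. By (11), this range contributes at most $3(\log n)/\Lambda$.
- For $\xi\ge n$, concavity gives $s(\xi)^n\le(\xi/n)^ns(n)^n\le e^{\xi-n}e^{\pi n}/\Lambda$. This range contributes at most $3/(n(\pi-1)\Lambda)<1/\Lambda$.

Each neuron therefore has correlation at most $1/m_0$ with $\chi$. Summing over the neurons proves the first assertion, and (i) follows.

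For (ii), note that $p_{\rm even}=2^{-n}(1+\chi)$ and that $\log p-g$ is constant. Hence

$$\mathrm{KL}(p_{\rm even}\|p)=-(n-1)\log2-\mathbb E[\log p]-\mathbb E[\chi g].$$

Jensen's inequality gives $\mathbb E[\log p]\le-n\log2$, which completes the proof. $\square$

### D.2 Proof of Theorem 10

Both remaining theorems use the following estimate.

**Lemma 13.** *Let $I$ be an interval of integers with $|I|\ge N\ge2q$, and let $\nu$ be coprime to $N$. If $\mathbf v\in\mathbb R^I$ has at most $q$ distinct entries and $\mathbf y$ is uniform on $\{0,1\}^I$, then*

$$\Big|\mathbb E\exp\Big(\mathrm i\sum_{j\in I}\big(2\pi\nu j/N+v_j\big)y_j\Big)\Big|\le\exp\Big(-\frac{|I|}{104q^2}\Big).$$

*Proof.* The left side equals $\prod_{j\in I}|\cos(\pi\nu j/N+v_j/2)|$. Over any $N$ consecutive indices, the angles $2\pi\nu j/N$ run through $N$ equally spaced points on the circle.

Place an open arc of radius $\pi/(4q)$ around each distinct value of $-v_j$. Each arc contains at most $N/(4q)+1$ of the points, so together they contain at most $N/4+q\le3N/4$. Thus at least $\lfloor|I|/N\rfloor N/4\ge|I|/8$ indices have angles outside all the arcs.

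Each such index contributes a factor at most $\cos(\pi/(8q))\le\exp(-\pi^2/(128q^2))$. Finally, $\pi^2/1024>1/104$. $\square$

**Proof of Theorem 10.** Let $\tau(\mathbf x)=\sin(2\pi(L(\mathbf x)+1/2)/N)$. It has the sign of $F_N$, and $|\tau|\ge\sin(\pi/N)\ge2/N$. So the network $g$ satisfies $\mathbb E[\tau g]\ge2\delta/N$.

Flipping either $x_{N/2}$ or $x_{3N/2}$ negates $\tau$. Each of $1,x_1,\dots,x_n$ is unchanged by at least one of these flips, so $\tau$ is orthogonal to all affine functions.

Put $\kappa=\exp(-n/(104q^2))$, and let $\mathbf w$ have at most $q$ distinct entries. The product-to-sum formula and Lemma 13, with $\nu=1$ and $\mathbf v=\pm t\mathbf w$, give

$$|\mathbb E[\tau\cos(t\mathbf w^\top\mathbf x+\alpha)]|\le\kappa\qquad\text{for all }t,\alpha\in\mathbb R.$$

Let $y=\mathbf w^\top\mathbf x+b$. Either $|y|$ is affine on the cube, or it is given by (6) with $R=\|\mathbf w\|_1$. In both cases $|\mathbb E[\tau\operatorname{hard}(y)]|\le\|\mathbf w\|_1\kappa/4$. By (4), the same bound holds for $\operatorname{soft}(y)$.

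A network of total weight $U$ therefore has $\mathbb E[\tau g]\le U\kappa/4$. Hence $U\ge8\delta/(N\kappa)$. $\square$

### D.3 Proof of Theorem 11

We embed a smaller cube on which $F_N$ becomes PARITY and every neuron ignores some variable. The final step is then the parity argument of Minsky and Papert (1969).

*One block.* Fix an interval $I$ of $r$ indices and a vector $\mathbf w\in\{-k,\dots,k\}^I$. For $\mathbf y\in\{0,1\}^I$ write $L(\mathbf y)=\sum_{j\in I}jy_j$. Draw $\mathbf y,\mathbf y'$ independently and uniformly, and define the events

$$E:\ L(\mathbf y)-L(\mathbf y')\equiv N/2\pmod N,\qquad Z:\ \mathbf w^\top\mathbf y=\mathbf w^\top\mathbf y'.$$

We claim that

$$\Pr[Z\mid E]\ge\mu:=\frac1{4q\sqrt r}.\tag{12}$$

The interval $I$ contains indices congruent to each of $1,2,4,\dots,N/2$ modulo $N$. So $L(\mathbf y)$ is uniform modulo $N$, and $\Pr[E]=1/N$. Define

$$J_\nu=\frac1{2\pi}\int_0^{2\pi}\Big|\mathbb E\,e^{\mathrm i(2\pi\nu L(\mathbf y)/N+t\mathbf w^\top\mathbf y)}\Big|^2dt\ \ge0.$$

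Fourier inversion on $\mathbb Z_N\times\mathbb Z$ gives

$$\Pr[Z\mid E]=N\Pr[Z\cap E]=\sum_{\nu=0}^{N-1}(-1)^\nu J_\nu\ge J_0-\sum_{\nu\text{ odd}}J_\nu.$$

Here $J_0=\Pr[Z]$. The variance of $\mathbf w^\top\mathbf y$ is at most $k^2r/4$. By Chebyshev's inequality, with probability at least $3/4$ this variable lies in a fixed set of at most $2k\sqrt r+1\le q\sqrt r$ integers. Cauchy–Schwarz then gives $J_0\ge9/(16q\sqrt r)\ge2\mu$.

Every odd $\nu$ is coprime to $N$, so Lemma 13 gives $J_\nu\le e^{-r/(52q^2)}\le q^{-10}$. The odd terms thus sum to at most $2q^{-9}$. This is at most $\mu$, since $\sqrt r\le23q^{3/2}$ and $q\ge3$. This proves (12).

*All blocks.* Take $T=\lfloor n/r\rfloor\ge2$ disjoint intervals of length $r$, and set the remaining inputs to zero. In each interval, independently draw $(\mathbf y,\mathbf y')$ conditioned on $E$. This distribution does not depend on any neuron. For $\mathbf z\in\{0,1\}^T$, let $\mathbf x(\mathbf z)$ use $\mathbf y$ in block $l$ if $z_l=0$, and $\mathbf y'$ if $z_l=1$.

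Flipping any $z_l$ changes $L$ by $N/2$ modulo $N$. Hence $F_N(\mathbf x(\mathbf z))=\pm\chi(\mathbf z)$, with a sign independent of $\mathbf z$.

A neuron ignores $z_l$ whenever its event $Z$ occurs in block $l$. By (12), it depends on all $T$ variables with probability at most $e^{-\mu T}$. If $m<e^{\mu T}$, there is therefore a choice of pairs for which every neuron ignores some variable.

For this choice, every neuron is orthogonal to $\chi(\mathbf z)$. So is the affine part of $g$, because it is affine in $\mathbf z$ and $T\ge2$. It follows that

$$\mathbb E_{\mathbf z}\big[F_N(\mathbf x(\mathbf z))\,g(\mathbf x(\mathbf z))\big]=0,$$

which contradicts $F_Ng>0$. Hence $m\ge e^{\mu T}$. $\square$
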